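# Gain Scheduling for a Transport PDE with Nonlinear Recirculation: Deadbeat from Every Steady State, and a Speed Limit for Analytic Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gain-scheduled (GS) backstepping for a transport PDE with nonlinear recirculation is assembled from linear controllers that are all deadbeat, yet the known guarantee for the assembled loop is local exponential stability. We ask how much of the deadbeat property survives.

For every $C^1$ recirculation gain, the exact GS law takes every steady state, of any amplitude, to zero in minimum time. No other continuous gain scheduled on the outlet does so. A tube around any bounded arc of steady states is attracted even under an approximate kernel, provided the error is small enough in $L^1$.

Near the origin we prove a sharp limitation. For an analytic plant whose nonlinearity starts at degree $D$, the fixed backstepping gain gives decay like $\exp(-cD^t)$. No exponentially stabilizing analytic law scheduled on the outlet improves the base $D$. When $D=2$, neither does one scheduled on any finite number of point values and analytically weighted averages. The lower bound holds for almost every small initial state in each finite-dimensional analytic family tangent to a suitable direction.

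## I. Introduction

*a) Goals and results.* Lamarque, Bhan, Vazquez and Krstic [1] control a nonlinear transport PDE by freezing the outlet value, computing the backstepping kernel of the resulting linear plant, and updating that kernel continuously with a neural operator (NO). Every frozen loop vanishes after one transit time [2]. Does the scheduled loop ever do the same? If it usually does not, could a better schedule make it do so?

We find that the loop is exactly deadbeat on the whole curve of steady states. Near the origin, for analytic data, its order of convergence is that of the unscheduled controller, and within a broad class of analytic schedules this order cannot be raised.

*b) Gain scheduling.* Classical GS theory relies on slow variation of the scheduling variable [3]. GS backstepping was introduced by Siranosian, Krstic, Smyshlyaev and Bement [4], who proved local exponential stability for a benchmark with an explicit kernel. The paper [1] treats general recirculation in $H^1$, on a ball whose estimated radius shrinks as the requested decay rate grows.

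*c) Finite-time stabilization of nonlinear hyperbolic PDEs.* Feedback that predicts along characteristics achieves finite-time convergence for quasilinear systems [5], [6]. For Volterra nonlinearities, Krstic obtains it locally by exact linearization [7]. He also observes that truncated linearizers give superexponential decay [8], and our upper bounds near the origin use that familiar mechanism. We know of no earlier lower bound valid for a whole class of scheduled laws.

*d) Learned gains.* NO approximation of backstepping kernels originates in [9]. The stability theorems of [1] require the network to approximate derivatives of the kernel. Its experiments, however, worked best when only the kernel was fitted.

*e) Paper outline.* Sec. II reduces the loop to a scalar delay equation, and Sec. III states the results. Sec. IV treats steady states and their neighborhoods. Secs. V and VI prove the speed limit. Sec. VII gives an explicit example.

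*f) Contributions.* Theorems 1 and 2 show that the unmodified controller of [1] has an unbounded region of attraction, and that sup-norm stability needs no derivative approximation. Theorems 3 and 4 give the speed limit and its sharpness. The key step is Lemma 3: the plant's nonlinearity puts a pole at a noninteger point into a certain rational function, while scheduling can supply poles only at integers.

Two tools are borrowed. The reduction to integral delay equations is that of Karafyllis and Krstic [10]. The study of a superattracting fixed point through normalized logarithms of its iterates comes from complex dynamics [11].

*g) Notation.* The norms of $L^\infty(0,1)$ and $L^1(0,1)$ are $\|\cdot\|$ and $\|\cdot\|_1$. We write $a*b(x)=\int_0^xa(x-s)b(s)\,ds$, $\beta^\nu=\beta(\cdot,\nu)$ and $k^\nu=k(\cdot,\nu)$. Also $(a)_j=a(a+1)\cdots(a+j-1)$, with $(a)_0=1$. A real function is *analytic on* a compact set if it extends holomorphically to a complex neighborhood of it.

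## II. The Gain-Scheduled Loop Is a Scalar Delay Equation

Let $\beta\in C^1([0,1]\times\mathbb R)$ and $f(x,\nu)=\beta(x,\nu)\nu$. The plant is
$$u_t=u_x+f(x,y(t)),\qquad y(t)=u(0,t),\qquad u(1,t)=U(t).\tag{1}$$
By [1, Lemma 1], the equation
$$k^\nu=-\beta^\nu+\beta^\nu*k^\nu\tag{2}$$
has a unique solution $k\in C^1([0,1]\times\mathbb R)$. It says that $I-\beta^\nu*$ and $I-k^\nu*$ are inverse operators. For a continuous gain $\hat k$, consider
$$U(t)=\int_0^1\hat k(1-x,y(t))\,u(x,t)\,dx.\tag{3}$$
The *exact GS law* has $\hat k=k$. The *fixed-gain law* has $\hat k(\cdot,\nu)=k^0$ for all $\nu$.

Put $Y_t(s)=y(t+s)$ for $0\le s<1$. For a feedback $U=\mathcal U(u)$, integration along characteristics gives
$$u(\cdot,t)=\mathcal T(Y_t),\qquad \mathcal T(p)(x):=p(x)-\int_0^xf(x-s,p(s))\,ds,\tag{4}$$
$$y(t+1)=B(Y_t),\qquad B(p):=\mathcal U(\mathcal T(p))+\int_0^1f(1-s,p(s))\,ds.\tag{5}$$
Solutions are understood in this sense, with $y$ locally bounded and (5) holding for almost every $t$. The initial state $u_0\in L^\infty$ need not satisfy the boundary condition.

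The map $\mathcal T$ is injective by Gronwall's inequality. For all laws considered here, point values of $y$ enter (5) with a positive delay, and the remaining dependence is through locally Lipschitz integrals. Solutions are therefore unique, by the method of steps.

**Lemma 1** *[Closed-loop functional].* Let
$$G(\cdot,\mu,\nu)=(\beta^\mu-\beta^\nu)-k^\nu*(\beta^\mu-\beta^\nu).$$
Under (3),
$$B(p)=\int_0^1G(1-s,p(s),p(0))\,p(s)\,ds+\int_0^1(\hat k-k)(1-x,p(0))\,\mathcal T(p)(x)\,dx.\tag{6}$$
Under the fixed-gain law, $B(p)=\int_0^1G(1-s,p(s),0)\,p(s)\,ds$.

*Proof.* Insert the gain $k^\nu$ in (5) and apply Fubini's theorem. The coefficient of $p(s)$ is $(\beta^\mu+k^\nu-k^\nu*\beta^\mu)(1-s)$, with $\mu=p(s)$. By (2), this equals $G(1-s,\mu,\nu)$. Take $\nu=p(0)$ and add the gain error, or take $\nu=0$. ∎

## III. Main Results: Deadbeat Steady States and a Speed Limit

### A. Away from the origin

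The steady states of (1) under constant inputs are
$$\bar u^\nu(x)=\nu-\int_0^xf(s,\nu)\,ds,\qquad\nu\in\mathbb R.$$
They are the images of the constants under $\mathcal T$.

**Theorem 1** *[Deadbeat from every steady state].*

(a) For every $\nu$, the exact GS law takes $u_0=\bar u^\nu$ to zero at $t=1$. If $\nu\ne0$, no input does so sooner.

(b) If a law (3) takes $\bar u^\nu$ to zero at $t=1$ for some $\nu\neq0$, then $\hat k(\cdot,\nu)=k^\nu$.

(c) Suppose $\partial_\mu G(\cdot,0,0)$ has no zero in $[0,1]$. Among sufficiently small $u_0\in C[0,1]$, the exact GS law takes only the steady states to zero in finite time.

The hypothesis in (c) holds, for example, if $\beta^0\ge0$ and $\partial_\nu\beta(\cdot,0)>0$, because then $k^0\le0$.

**Theorem 2** *[Nonlocal stabilization with an approximate kernel].* For every $R>0$ there are $S,\delta,\epsilon^*,M>0$, with $M\epsilon^*\le\frac12$, such that the following holds. Suppose
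$$\sup_{|\mu|\le S}\|\hat k(\cdot,\mu)-k^\mu\|_1\le\epsilon\le\epsilon^*,$$
and, for some $\nu$,
$$|\nu|+\|u_0-\bar u^\nu\|\le R,\qquad\|u_0-\bar u^\nu\|_1\le\delta.$$
Then the solution of (1), (3) exists for all $t\ge0$ and satisfies
$$\|u(t)\|\le M\|u_0\|\prod_{2\le n\le t-1}\max\{M\epsilon,\,2^{-2^n}\}.\tag{7}$$

The asymptotic decay rate is thus at least $\log(1/(M\epsilon))$, on a set that does not depend on $\epsilon$.

The theorem also shows what "slow variation" has to mean here. If $u_0\in H^1$ and $\nu=u_0(0)$, then $u_0(x)-\bar u^\nu(x)=\int_0^xu_t(s,0)\,ds$. It therefore suffices that $u_t$ be small at the initial instant, with a threshold depending on the amplitude.

### B. Near the origin

**Assumption A.** The function $\beta$ is analytic on $[0,1]\times\{0\}$ and, for some integer $D\ge2$,
$$f(x,\nu)=\beta^0(x)\nu+f_D(x)\nu^D+O(\nu^{D+1}),\qquad f_D\not\equiv0.$$

This covers every analytic plant that is nonlinear near zero. The Chebyshev plants simulated in [1] have $D=2$.

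**Definition 1.** An *analytic scheduled law* is
$$\mathcal U(u)=\Phi(\sigma)+\int_0^1K(x,\sigma)u(x)\,dx,\qquad\sigma\in\mathbb R^N,$$
where:

- each $\sigma_i$ is a point value $u(x_i)$ with $0\le x_i<1$, or an average $\int_0^1\phi_iu$ with $\phi_i$ analytic on $[0,1]$;
- $K$ is analytic on $[0,1]\times\{0\}$, and $\Phi$ is analytic at $0$ with $\Phi(0)=0$.

The law is *outlet-scheduled* if $\sigma=u(0)$.

The functions $K$ and $\Phi$ need not come from backstepping. They may be networks of any size with analytic activations.

**Definition 2.** A *family tangent to* $v$ is a real-analytic map $\theta\mapsto u_0^\theta\in L^\infty$, defined near the origin of a Euclidean space, such that $u_0^0=0$ and $v$ lies in the range of the derivative at $0$.

Any finite-dimensional subspace containing $v$ is an example.

**Theorem 3** *[Speed limit].* Let Assumption A hold. Consider an analytic scheduled law that makes the origin locally exponentially stable in $L^\infty$. Suppose that it is outlet-scheduled, or that $D=2$.

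Then there is a function $v\neq0$, analytic on $[0,1]$, with the following property. In every family tangent to $v$, for Lebesgue-almost every small $\theta$, there is $C_\theta<\infty$ such that the solution from $u_0^\theta$ satisfies
$$\|u(t)\|\ge\exp(-C_\theta D^t),\qquad t\ge0.\tag{8}$$
In particular, no such law stabilizes a neighborhood of the origin in finite time.

**Theorem 4** *[The limit is attained with or without scheduling].* Let Assumption A hold. For the fixed-gain law and the exact GS law there is $M$ such that, for small $\|u_0\|$,
$$\|u(t)\|\le(M\|u_0\|)^{D^{\lfloor t\rfloor}},\qquad t\ge0.\tag{9}$$
Let $v\ne0$ be analytic on $[0,1]$. For the exact GS law, assume also that $v$ is not a multiple of $1-\int_0^x\beta^0$. Then, for almost every small $\theta$ in any family tangent to $v$,
$$\lim_{n\to\infty}D^{-n}\log\frac1{\|u(n)\|}\quad\text{exists and lies in }(0,\infty).\tag{10}$$

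The excluded direction is the tangent to the curve of steady states, so Theorem 1 shows that it must be excluded.

Theorems 1 and 2 are proved in Sec. IV. The proofs of Theorems 3 and 4 conclude Sec. VI.

## IV. Analysis on and near the Curve of Steady States

*Proof of Theorem 2.*

<u>Truncation.</u> Set
$$R_1=(R+1)\max\{|G(x,\mu,\mu')|:x\in[0,1],\ |\mu|,|\mu'|\le R+1\},\qquad S=R+R_1+1.$$
Replace the second argument of $\beta,k,\hat k$ by its projection onto $[-S,S]$. Lemma 1 remains valid. On each unit interval, (4) or (5) is now a globally Lipschitz Volterra equation, so the solution is global. We will show that $|y|\le S$, so that it also solves the original problem.

Choose $\Lambda\ge1$ so that the truncated data satisfy
$$|\beta|\le\Lambda,\qquad |f(x,\mu)-f(x,\mu')|\le\Lambda|\mu-\mu'|,\qquad|G(x,\mu,\mu')|\le\Lambda\min\{1,|\mu-\mu'|\}.$$
Then $e^{-\Lambda}\|p\|\le\|\mathcal T(p)\|\le2\Lambda\|p\|$. Put $a_n=\|Y_n\|$ and $C=4\Lambda e^\Lambda$.

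<u>Estimate of $Y_0$.</u> Subtract $\bar u^\nu=\mathcal T(\nu)$ from $u_0=\mathcal T(Y_0)$. For small $\delta$, Gronwall's inequality gives
$$\|Y_0-\nu\|_1\le e^\Lambda\delta,\qquad a_0\le R+\Lambda e^\Lambda\delta\le R+1.\tag{11}$$

<u>One-step estimate.</u> For $t\in[n,n+1)$, let
$$H_n(t)=\int_t^{n+1}|G(1+t-\tau,y(\tau),y(t))\,y(\tau)|\,d\tau.$$
By (6),
$$|y(t+1)|\le H_n(t)+\Lambda\int_{n+1}^{t+1}|y|+2\Lambda\epsilon(a_n+a_{n+1}).\tag{12}$$
If $\|\cdot\|_*$ denotes either the sup norm or the $L^1$ norm on a unit interval, Gronwall's inequality yields
$$\|Y_{n+1}\|_*\le e^\Lambda\big(\|H_n\|_*+2\Lambda\epsilon(a_n+a_{n+1})\big).\tag{13}$$
We have $\|H_n\|\le\Lambda\min\{\|Y_n\|_1,2a_n^2\}$. For $C\epsilon\le1$, absorbing $a_{n+1}$ gives
$$a_{n+1}\le C\big(\min\{\|Y_n\|_1,a_n^2\}+\epsilon a_n\big).\tag{14}$$
In particular, $a_1\le2Ca_0$ and $a_2\le4C^2a_0$.

<u>Estimates of $Y_1$ and $Y_2$.</u> Use $|y(\tau)-y(t)|\le|y(\tau)-\nu|+|y(t)-\nu|$ and (11) to get
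$$\|H_0\|_1\le2\Lambda(R+1)e^\Lambda\delta.$$
Then (13) gives $\|Y_1\|_1=O(\delta+\epsilon)$, and (14) gives $a_2=O(\delta+\epsilon)$. Since $H_0\le R_1$, (12) gives $a_1\le R_1+O(\delta+\epsilon)$. The implied constants depend only on $R$ and $\Lambda$.

Set $M=8\Lambda C^2e^\Lambda$. Choose $\delta,\epsilon^*$ so small that $a_1\le S$, $2Ca_2\le2^{-4}$ and $M\epsilon^*\le\frac12$.

<u>Iteration.</u> Let $b_n=2Ca_n$ and $r_n=\max\{2C\epsilon,2^{-2^n}\}$. By (14), $b_{n+1}\le b_n\max\{b_n,2C\epsilon\}$. Since $b_2\le r_2$ and $r_n^2\le r_{n+1}$, induction gives $b_n\le r_n$ and $a_{n+1}\le r_na_n$ for $n\ge2$.

Hence $|y|\le S$ throughout. Estimate (7) follows from $a_0\le e^\Lambda\|u_0\|$ and $\|u(t)\|\le2\Lambda\max\{a_n,a_{n+1}\}$, where $n=\lfloor t\rfloor$. ∎

*Proof of Theorem 1.*

<u>Part (a).</u> Let $y=\nu$ on $[0,1)$ and $y=0$ afterwards. For $t<1$, the scheduling value is $\nu$, and $Y_t$ takes only the values $\nu$ and $0$. Since $G(\cdot,\nu,\nu)=0$, the first integrand in (6) vanishes at both values. For $t\ge1$ we have $Y_t=0$. Thus $y$ solves (5), and $u(t)=0$ for $t\ge1$.

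Under any input $Y_0=\nu$. So if $\nu\ne0$, then $u(t)\neq0$ for $t<1$.

<u>Part (b).</u> If $u(\cdot,1)=0$, then $Y_1=0$. For $t<1$ we therefore have $Y_t=\nu\chi_{1-t}$, where $\chi_a$ is the indicator of $[0,a)$. Now (5) and (6) give
$$\int_0^1(\hat k-k)(1-x,\nu)\,(\chi_a-\beta^\nu*\chi_a)(x)\,dx=0$$
for almost every $a\in(0,1)$, and hence for all such $a$. These indicators span a dense subspace of $L^1$, and $I-\beta^\nu*$ is invertible on $L^1$. Hence $\hat k(\cdot,\nu)=k^\nu$.

<u>Part (c).</u> Write $G(x,\mu,\nu)=(\mu-\nu)\Gamma(x,\mu,\nu)$ with $\Gamma$ continuous. By the preceding proof, for small $u_0$ the output stays in a range where $|G|<1$ and $\Gamma$ has one strict sign. By induction, each $Y_n$ extends continuously to $[0,1]$.

Suppose $y\not\equiv0$ vanishes eventually. Let $t_*\in(n,n+1]$ be the right endpoint of its support. For $n\le t<t_*$, equation (5) reads
$$\int_t^{t_*}\Gamma(1+t-\tau,y(\tau),y(t))\,(y(\tau)-y(t))\,y(\tau)\,d\tau=0.$$
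This excludes $y(t)=0$, so $y$ has one sign on $[n,t_*)$.

Let $c=y(t_*^-)$. If the maximum or minimum of $y$, extended continuously to $[n,t_*]$, is attained at some $t<t_*$, then the integrand at that $t$ has one sign. It must vanish, so that extremum equals $c$. Thus $y\equiv c\neq0$ on $[n,t_*)$. The resulting jump at $t_*$ forces $t_*=n+1$.

If $n\ge1$, letting $t\uparrow n$ in (5) gives
$$c=c\int_0^1G(1-s,c,y(n^-))\,ds,$$
contrary to $|G|<1$. Hence $n=0$ and $u_0=\bar u^c$. ∎

## V. Scheduling Cannot Cancel the Leading Term of the Time-One Map

In this section and the next, Assumption A holds and the law is as in Definition 1. Let $X$ be complex $L^\infty(0,1)$. Constants $C$ may change from line to line but do not depend on $n$.

The Neumann series for (2) converges uniformly for $x$ in a convex complex neighborhood of $[0,1]$ and small complex $\nu$. So $k$ is analytic on $[0,1]\times\{0\}$, and both laws in Theorem 4 satisfy Definition 1. The map $\mathcal T$ is biholomorphic near $0\in X$, because its derivative $\mathcal T_1=I-\beta^0*$ is invertible. In particular, $\|u(t)\|$ and $\|Y_t\|$ are comparable for small states.

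Expand $B=\sum_{l\ge1}B_l$ and $\mathcal U=\sum_{l\ge1}\mathcal U_l$ into homogeneous functionals of bounded Borel functions. **Let $d$ be the least $l<D$ with $B_l\ne0$, and let $d=D$ if there is none.** The linear term has the form
$$B_1(p)=\int_{[0,1)}p\,d\eta$$
for a finite real measure $\eta$.

**Lemma 2** *[Time-one map].* For small states, $Y_{n+1}=\mathcal P(Y_n)$, where $\mathcal P$ is holomorphic near $0\in X$ and
$$\mathcal P(p)=Q(p)+O(\|p\|^{d+1})$$
with $Q$ homogeneous of degree $d$. If $d=1$, then $Q$ is the time-one map of $y(t+1)=B_1(Y_t)$. If $d\ge2$, then
$$Q(p)(t)=B_d\big(p(t+\cdot)\,\chi_{1-t}\big).\tag{15}$$

*Proof.* Concatenate $p,p^+\in X$ into a function $y$ on $[0,2)$, and set $\mathcal B(p,p^+)(t)=B(Y_t)$. This map is built from bounded linear maps, products and uniformly convergent power series, so it is holomorphic near zero.

In the equivalent norm $\|e^{-\lambda\,\cdot}p^+\|$, the operator $\partial_{p^+}\mathcal B(0,0)$ has norm at most $\int e^{-\lambda(1-s)}d|\eta|(s)$. This is less than $1$ for large $\lambda$. The implicit function theorem therefore solves $p^+=\mathcal B(p,p^+)$ as $p^+=\mathcal P(p)$, and its derivative solves the linearized equation.

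If $d\ge2$, then $p^+=O(\|p\|^d)$. Replacing $p^+$ by zero in $\mathcal B$ changes it by $O(\|p\|^{2d-1})$, which gives (15). ∎

We now examine $Q$ near the end of the window. Write $q(\xi)=p(1-\xi)$, and keep the name $Q$ for the map in this coordinate.

**Lemma 3** *[Noncancellation].* Suppose $d\ge2$, and that the law is outlet-scheduled or $D=2$. On some interval $0<\xi<\xi_0$,
$$Q(q)=g*q^d+q^{d-2}\sum_r(L_rq)(L_r'q).\tag{16}$$
The sum is finite, each $L_r$ and $L_r'$ has the form $q\mapsto cq+\psi*q$, and all kernels are analytic at $0$.

Moreover, there are an integer $j\ge0$ and a rational function $\rho\not\equiv0$, without poles in $[0,\infty)$, such that for every integer $m\ge0$ and every $q=\alpha\xi^m+O(\xi^{m+1})$ analytic at $0$,
$$Q(q)=\alpha^d\rho(m)\,\xi^{dm+j}+O(\xi^{dm+j+1}).\tag{17}$$

*Proof.*

<u>The plant term.</u> Since $B_1=0$ and $\mathcal T_1$ is invertible, (5) determines $\mathcal U_1$ uniquely. By (2), $\mathcal U_1(u)=\int_0^1k^0(1-x)u(x)\,dx$. Insert
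$$\mathcal T(p)=\mathcal T_1p-f_D*p^D+O(\|p\|^{D+1})$$
in (5). This gives
$$B_d(p)=\int_0^1g(s)p(s)^d\,ds+\mathcal U_d(\mathcal T_1p),$$
where $g=0$ if $d<D$, and
$$g(s)=(f_D-k^0*f_D)(1-s)\quad\text{if }d=D.\tag{18}$$
The function (18) is analytic on $[0,1]$. It is not identically zero, because $I-k^0*$ is invertible.

<u>The controller term.</u> Under either hypothesis, $\mathcal U_d(u)$ is $u(0)^{d-2}$ times a finite sum of products of two functionals of the form
$$\ell(u)=\sum_ic_iu(x_i)+\int_0^1\phi u,$$
with $\phi$ analytic on $[0,1]$. We have $\ell(\mathcal T_1p)=\sum_ic_ip(x_i)+\int_0^1\psi p$, where
$$\psi(s)=\phi(s)-\int_s^1\phi(x)\beta^0(x-s)\,dx-\sum_{i:\,x_i>s}c_i\beta^0(x_i-s).$$
Take $\xi_0<1$ smaller than every positive $x_i$. Then $\psi$ is analytic on $[0,\xi_0]$.

For $t=1-\xi$ with $\xi<\xi_0$, the argument of $B_d$ in (15) is $s\mapsto q(\xi-s)\chi_\xi(s)$. It vanishes at every positive $x_i$. Each functional thus reduces to $cq(\xi)+(\psi*q)(\xi)$, which proves (16).

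<u>The lowest-order term.</u> Let $Jq(\xi)=\int_0^\xi q$. On power series,
$$\psi*q=\sum_{i\ge1}\psi^{(i-1)}(0)J^iq.$$
Hence (16) becomes
$$Q(q)=\sum_{j\ge0}\Big[\gamma_jJ^j(q^d)+q^{d-2}\sum_{0\le i\le j/2}c_{ij}(J^iq)(J^{j-i}q)\Big],$$
where $\gamma_0=0$ and $\gamma_j=g^{(j-1)}(0)$ for $j\geq1$.

Some coefficient is nonzero. If $d=D$, this follows from (18). If $d<D$, the law is outlet-scheduled and
$$0\ne B_d(p)=p(0)^{d-1}\Big(cp(0)+\int_0^1\psi p\Big),$$
with $\psi$ analytic on all of $[0,1]$. Then $c_{00}=c$ and $c_{0j}=\psi^{(j-1)}(0)$, $j\ge1$, cannot all vanish.

Fix the least $j$ having a nonzero coefficient. Since $J^i\xi^m=\xi^{m+i}/(m+1)_i$, formula (17) holds with
$$\rho(m)=\frac{\gamma_j}{(dm+1)_j}+\sum_{0\le i\le j/2}\frac{c_{ij}}{(m+1)_i\,(m+1)_{j-i}}.\tag{19}$$

<u>Nonvanishing of $\rho$.</u> There are three cases.

- If $j=0$, then $\rho=c_{00}\ne0$.
- If $\gamma_j\neq0$, the first term has a pole at $m=-1/d$. All other terms have poles only at integers, so this pole survives.
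- If $j\ge1$ and $\gamma_j=0$, take the least $i$ with $c_{ij}\ne0$. Its term has a pole at $m=-(j-i)$, and no other nonzero term does. ∎

Formula (17) controls one Taylor coefficient of each iterate. To obtain a bound on a real interval, we use a classical estimate from potential theory, whose proof we include.

**Lemma 4** *[From complex to real values].* There is an absolute constant $C_*$ with the following property. If $F$ is holomorphic from the unit disc into a complex Banach space, $\|F\|\le1$, and $|z_0|\le\frac12$, then
$$\int_{-1/2}^{1/2}\log\frac1{\|F(x)\|}\,dx\le C_*\log\frac1{\|F(z_0)\|}.$$

*Proof.* We may assume $F(z_0)\neq0$. Composing with a norm-one functional that attains the norm of $F(z_0)$ reduces the claim to scalar $F$. Factoring out the Blaschke product of its zeros $a_i$ gives
$$\log\frac1{|F(z)|}=h(z)+\sum_iW(z,a_i),\qquad W(z,a)=\frac12\log\Big(1+\frac{(1-|z|^2)(1-|a|^2)}{|z-a|^2}\Big),$$
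with $h\ge0$ harmonic.

Harnack's inequality gives $h(x)\le9h(z_0)$ for $|x|\le\frac12$. The formula for $W$ gives $W(z_0,a)\ge c(1-|a|^2)$ with an absolute $c>0$. Finally,
$$\int_{-1/2}^{1/2}W(x,a)\,dx\le C(1-|a|^2).$$
For $|a|\ge\frac34$ this follows from $\log(1+s)\le s$, and for $|a|<\frac34$ from integrability of the logarithm. Summing over the zeros proves the lemma. ∎

**Lemma 5** *[Lower bound for the iterates of $Q$].* In the setting of Lemma 3, let $q\in X$ be analytic at $\xi=0$ and vanish there to finite order $m_0\ge0$. If $\rho(m)\ne0$ for all integers $m\ge m_0$, then
$$\|Q^n(q)\|\ge e^{-Cd^n},\qquad n\ge0.$$

*Proof.* Shrink $\xi_0$ so that $q$ and the kernels in (16) are bounded and holomorphic on the disc $|\xi|<\xi_0$. On that disc, (16) defines a map with $\sup|Q(q)|\le C\sup|q|^d$. The values of $Q(q)$ on $(0,\xi_0)$ depend only on those of $q$ there.

Multiplying $q$ by $a>0$ multiplies $Q^n(q)$ by $a^{d^n}$. We may therefore assume that every $q_n=Q^n(q)$ extends holomorphically to the disc with $|q_n|\le1$.

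By (17), $q_n$ has leading term $\alpha_n\xi^{m_n}$, where
$$m_{n+1}=dm_n+j,\qquad\alpha_{n+1}=\alpha_n^d\,\rho(m_n).$$
Thus $m_0\le m_n\le(m_0+j)d^n$. Since $\rho$ is rational and nonzero at these integers, $\log|\rho(m_n)|\ge-C(n+1)$. Consequently,
$$d^{-n}\log|\alpha_n|=\log|\alpha_0|+\sum_{i<n}d^{-i-1}\log|\rho(m_i)|\ge-C.$$
Cauchy's estimate gives
$$\max_{|\xi|=\xi_0/2}|q_n|\ge|\alpha_n|(\xi_0/2)^{m_n}\ge e^{-Cd^n}.$$
Apply Lemma 4 to $z\mapsto q_n(\xi_0z)$. Its integrand is nonnegative, so the integral over $(0,\frac12)$ is at most $Cd^n$. Hence $\sup_{(0,\xi_0/2)}|q_n|\ge e^{-Cd^n}$. ∎

## VI. From the Leading Term to Almost Every Solution

Set $w_n=d^n$ if $d\ge2$, and $w_n=n+1$ if $d=1$.

**Lemma 6** *[Transfer to the nonlinear loop].* Suppose the loop is locally exponentially stable, and a real $p_*\in X$ satisfies
$$\|Q^n(p_*)\|\ge e^{-Cw_n},\qquad n\ge0.\tag{20}$$
For almost every small $\theta$ in any family tangent to $\mathcal T_1p_*$:

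- if $d\ge2$, then $d^{-n}\log(1/\|Y_n\|)$ converges to a limit in $(0,\infty)$;
- if $d=1$, then $\log(1/\|Y_n\|)\le C_\theta(n+1)^3$.

*Proof.*

<u>Complex extension.</u> Differentiating the stability estimate at zero shows that $\|\mathcal P'(0)^n\|$ decays exponentially. So $\mathcal P$ contracts a small complex ball in an equivalent norm. After rescaling $\theta$, all the maps
$$F_n(\theta)=\mathcal P^n\big(\mathcal T^{-1}(u_0^\theta)\big)$$
are holomorphic on the complex ball $|\theta|<3$, with $\|F_n\|\le1$. For real $\theta$, $F_n(\theta)=Y_n$.

<u>One real point for each $n$.</u> Choose a real unit vector $e$ such that $\mathcal T^{-1}(u_0^{ze})=czp_*+O(z^2)$, with $c>0$. Lemma 2 and induction give
$$F_n(ze)=(cz)^{d^n}Q^n(p_*)+O(z^{d^n+1}).$$
By Cauchy's estimate and (20), $\max_{|z|=1/2}\|F_n(ze)\|\ge e^{-Cw_n}$. Lemma 4 then gives a real $z_n\in[-\frac12,\frac12]$ with $\|F_n(z_ne)\|\ge e^{-Cw_n}$.

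<u>An integral bound.</u> For each real unit vector $e'$, apply Lemma 4 to $z\mapsto F_n(z_ne+2ze')$, with $z_0=0$. This yields
$$\int_0^1\log\frac1{\|F_n(z_ne+se')\|}\,ds\le Cw_n,$$
uniformly in $e'$. Integrate in polar coordinates about $z_ne$. The unit ball about that point contains the real ball $|\theta|<\frac12$, so
$$\int_{|\theta|<1/2}\log\frac1{\|F_n(\theta)\|}\,d\theta\le Cw_n.\tag{21}$$

<u>Conclusion.</u> If $d=1$, divide (21) by $(n+1)^3$ and sum over $n$. The resulting series of nonnegative functions is finite almost everywhere, which proves the claim.

If $d\ge2$, choose $C_0\ge1$ with $C_0\|\mathcal P(p)\|\le(C_0\|p\|)^d$ near zero. For small $\theta$, the functions
$$E_n(\theta)=d^{-n}\log\frac1{C_0\|F_n(\theta)\|}$$
are nondecreasing in $n$ and at least $\log2$. Their integrals are bounded, by (21). By monotone convergence, their limit is finite almost everywhere. ∎

*Proof of Theorem 3.* We first find an analytic $p_*$ satisfying (20).

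<u>Case $d\ge2$.</u> By Lemma 3, $\rho$ has finitely many zeros. Take an integer $m_0\ge1$ larger than all its real zeros, and let $p_*(s)=(1-s)^{m_0}$. Lemma 5 gives (20).

<u>Case $d=1$.</u> The function
$$\Delta(\lambda)=1-\int_{[0,1)}e^{-\lambda(1-s)}\,d\eta(s)$$
is entire of exponential type and tends to $1$ as $\lambda\to+\infty$. If it had no zero, Hadamard's factorization theorem would give $\Delta=e^{a\lambda+b}$. The limit would force $\Delta\equiv1$, and so $\eta=0$, contrary to $d=1$.

Let $\lambda$ be a zero. Then $\operatorname{Re}e^{\lambda t}$ solves the linearized equation. For any real $\omega$, the maximum of $|\cos\omega t|$ on a unit interval is bounded below independently of the interval. Hence $p_*(s)=\operatorname{Re}e^{\lambda s}$ satisfies (20).

<u>Conclusion.</u> Put $v=\mathcal T_1p_*$. Since $d\le D$, Lemma 6 gives $\|u(n)\|\ge\exp(-C_\theta D^n)$ for almost every small $\theta$. For $t\in[n,n+1]$, local stability and time invariance give $\|u(n+1)\|\le C\|u(t)\|$. This proves (8). ∎

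The limit is not caused by incompatible initial data. The boundary condition at $t=0$ reads $p(1)=B(p)$, which defines an analytic hypersurface near zero in $C^1[0,1]$. In both cases above $p_*(1)=B_1(p_*)$, so the family can be chosen inside this hypersurface.

*Proof of Theorem 4.* By Lemma 1, both laws have $B(p)=O(\|p\|^D)$, so $d=D$. Iterating $C_0\|\mathcal P(p)\|\le(C_0\|p\|)^D$ gives (9), and with it local exponential stability.

Let $g$ be as in (18), with leading term $\gamma s^{j-1}/(j-1)!$, where $\gamma\ne0$. Let $q$ be the reflection of $\mathcal T_1^{-1}v=v-k^0*v$. It is analytic on $[0,1]$ and nonzero.

<u>Fixed gain.</u> Here $Q(q)=g*q^D$ and $\rho(m)=\gamma/(Dm+1)_j$. This has no zero, so Lemmas 5 and 6 give (10).

<u>Exact GS law.</u> Lemma 1 gives $Q(q)=g*q^D-q^{D-1}(g*q)$, so
$$\rho(m)=\gamma\Big[\frac1{(Dm+1)_j}-\frac1{(m+1)_j}\Big].$$
This is nonzero for $m\ge1$. The assumption on $v$ means that $q$ is not constant. If $q(0)=0$, Lemma 5 applies directly.

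Otherwise $q=a+b\xi^m+\cdots$, with $ab\ne0$ and $m\ge1$. Expanding
$$Q(q)(\xi)=\int_0^\xi g(s)\big[q(\xi-s)^{D-1}-q(\xi)^{D-1}\big]q(\xi-s)\,ds$$
gives the nonzero leading term
$$(D-1)a^{D-1}b\,\gamma\Big[\frac1{(m+1)_j}-\frac1{j!}\Big]\xi^{m+j}.$$
So Lemma 5 applies to $Q(q)$. In both cases Lemma 6 gives (10). ∎

## VII. An Explicit Example

Take $\beta(x,\nu)=\nu$. Then $k(x,\nu)=-\nu e^{\nu x}$ and $\bar u^\nu(x)=\nu-\nu^2x$. From this steady state, the exact GS law produces, for $0\le t\le1$,
$$u(x,t)=\begin{cases}\nu-\nu^2x,&x<1-t,\\-\nu^2(1-t),&x>1-t,\end{cases}$$
and zero afterwards.

The fixed-gain law is $U=0$. From the same state it gives $y(1)=\nu^2$ and $\dot y=y^2-\nu^2$ for $1<t<2$. For $\nu\ge2$, the solution blows up at
$$t=1+\frac1{2\nu}\log\frac{\nu+1}{\nu-1}.$$
Scheduling thus turns blow-up into minimum-time extinction.

Near the origin, consider the retuned schedule $\hat k(x,\nu)=k(x,c\nu)$. Formula (19) becomes
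$$\rho(m)=\frac1{2m+1}-\frac c{m+1}.$$
The choice $c=\frac12$ improves $\rho$ from order $m^{-1}$ to order $m^{-2}$. No choice removes the pole at $-\frac12$, and the base of the double exponential remains $2$.

This limit comes from the form of the controller. The predictor law
$$\mathcal U(u)=-\int_0^1f\big(1-s,\mathcal T^{-1}(u)(s)\big)\,ds,$$
in the spirit of [5], [6], has $B=0$ and is deadbeat on a neighborhood of the origin. It applies the nonlinearity at every point of the predicted profile.

## VIII. Conclusion

The GS kernel of [1] is the unique continuous outlet-scheduled gain that shuts the plant down from every steady state in minimum time. Its nonlocal attraction survives small $L^1$ kernel errors. For analytic nonlinear plants, its order of convergence near the origin equals that of the fixed gain. No analytic outlet schedule has a higher order and, when the nonlinearity has a quadratic term, no law in Definition 1 does.

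Our estimates are in $L^\infty$ and do not replace the $H^1$ estimates of [1]. The speed limit concerns the base $D$, and scheduling may still change the constant in the exponent. We have not proved the limit for nonanalytic gains such as ReLU networks, for dynamic or time-varying laws, or for scheduling variables other than the outlet when $D\ge3$.
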